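# On Extended Formulations for Unsplittable Flow and Subtree Packing in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friggstad and Gao gave a polynomial-size linear programming relaxation for Unsplittable Flow on trees (UFP-TREE). With $n$ tasks and $m$ edges its integrality gap is $O(\log n\cdot\min\{\log m,\log n\})$, and the gap is constant if the tasks both share a vertex and have unit weights.

We give a polynomial-size relaxation with gap $O(\log\log(4+\min\{\tau,W\}))$. Here $\tau\le\min\{n,m\}$ is the least number of vertices that meet all tasks, and $W$ is the ratio of the largest to the smallest positive weight. Thus either of the two conditions alone gives a constant gap. If the tasks are subtrees with at most $k$ leaves, the bound grows only by a factor of $k$. The same bounds hold after a single round of the Lovász–Schrijver SDP operator on the natural LP.

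The resulting bound of $O(k\log\log n)$ is tight for our LP when $n$ is large in terms of $k$. We also show that auxiliary variables are necessary. A weight-independent relaxation in the original variables with polynomially many constraints has worst-case gap $\Omega(\sqrt{\log n})$, even if all tasks are paths with a common endpoint.

**Keywords and phrases** Unsplittable flow, Extended formulation, Integrality gap, Lift-and-project

## 1 Preliminaries

An instance of UFP-TREE consists of a tree $T$ with $m$ edges, capacities $c_e>0$, and $n$ tasks. Task $i$ has a path $T_i$ in $T$ with edge set $\mathrm{span}(i)$, a demand $d_i$, and a weight $w_i\ge0$. A set of tasks is *feasible* if, on every edge $e$, those spanning $e$ have total demand at most $c_e$. We seek a feasible set of maximum weight.

We assume that every task is feasible alone, has positive demand, and spans an edge. Any other task can be deleted or taken for free. The natural relaxation is

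$$\max\ \sum_i w_ix_i\quad\text{s.t.}\quad \sum_{i:\,e\in\mathrm{span}(i)}d_ix_i\le c_e\ \ \forall e,\qquad 0\le x\le1.\tag{Nat-LP}$$

Its integrality gap is constant if no demand exceeds any capacity [6], but is $\Omega(n)$ in general [4]. A gap of $\Omega(n/t)$ remains after $t$ rounds of the Sherali–Adams hierarchy [5]. When $T$ is a path, an extended formulation with constant gap is known [2].

For trees, Chekuri, Ene, and Korula [5] gave a combinatorial $O(\log n\cdot\min\{\log m,\log n\})$-approximation. Friggstad and Gao [9], whose work is the closest to ours, matched this ratio with **Compact-LP**, which adds polynomially many clique constraints to Nat-LP. Call an instance *intersecting* if some vertex lies on every task. Their main theorem also bounds the gap by 9 on intersecting instances with unit weights. With arbitrary weights, they showed that intersecting instances can have gap $\Omega(\sqrt{\log n})$ even after all rank constraints are added.

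The $O(\log^2 n)$ ratio was later extended to submodular objectives [1]. We know of no better published bound for general trees. Jozefiak, Shepherd, and Weninger [11], who study a hierarchy of knapsack cuts for the problem, ask whether $O(\log n)$ is attainable.

### 1.1 Packing Subtrees

In $k$-TREEPACKING, introduced in [9], each $T_i$ may be any subtree of $T$ with at most $k$ leaves, where $k\ge2$. UFP-TREE is the case $k=2$. The gap of Compact-LP is $O(k\log n\cdot\min\{\log m,\log(kn)\})$, and at most $4k+1$ on intersecting unit-weight instances [9].

On a star with unit data the problem is $k$-Set Packing, which is NP-hard to approximate within $\Omega(k/\log k)$ [10]. A nearly linear dependence on $k$ is therefore unavoidable. We prove our results for general $k$.

### 1.2 Results and Techniques

A path $Q$ in $T$ is always taken with a direction, so its edges are ordered.

▶ **Definition 1.** An edge $e$ is *tight* for task $i$ if $e\in\mathrm{span}(i)$ and $c_e<16d_i$. The *chain* $\mathrm{ch}(Q)$ consists of the tasks that span the first edge of $Q$ and have a tight edge on $Q$. We order the chain by the position of each task's last tight edge on $Q$, breaking ties by index. We write $j\succ_Q i$ if $j$ comes after $i$ in this order.

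Our relaxation uses variables $y_{ij}$, for $i\ne j$, that stand for the products $x_ix_j$.

$$\begin{aligned}
\text{maximize}\quad&\sum_i w_ix_i&&&&\textbf{(Chain-LP)}\\
\text{s.t.}\quad&\sum_{i:\,e\in\mathrm{span}(i)}d_ix_i\le c_e&&\forall e&&(1)\\
&\sum_{j\ne i:\,e\in\mathrm{span}(j)}d_jy_{ij}\le(c_e-d_i)x_i&&\forall i,\ e\in\mathrm{span}(i)&&(2)\\
&z_{iQ}\ge32x_i-\sum_{j\succ_Q i}y_{ij}&&\forall Q,\ i\in\mathrm{ch}(Q)&&(3)\\
&\sum_{i\in\mathrm{ch}(Q)}z_{iQ}\le528&&\forall Q&&(4)\\
&0\le x\le1,\quad y,z\ge0.
\end{aligned}$$

There are $O(n^2+nm^2)$ variables and constraints, and the constraints depend on neither $k$ nor the weights. Constraints (3) and (4) are a compact relative of Padberg's clique inequalities for the Boolean quadric polytope [14].

▶ **Lemma 2.** *The indicator vector of every feasible set extends to a solution of Chain-LP.*

Let $\tau$ be the minimum size of a vertex set that meets every $T_i$. Then $\tau\le\min\{n,m\}$, and $\tau=1$ exactly for intersecting instances. Let $W$ be the ratio of the largest to the smallest positive weight.

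▶ **Theorem 3.** *The integrality gap of Chain-LP for $k$-TREEPACKING is*
$$O\big(k\cdot\log\log(4+\min\{\tau,W\})\big).$$
*In particular, it is $O(k)$ on intersecting instances with arbitrary weights, and $O(k)$ on arbitrary instances with unit weights. A randomized polynomial-time algorithm attains these bounds in expectation.*

For $k=2$, this improves the general bound in the main theorem of [9] exponentially, and it gives a constant gap under either one of that theorem's two hypotheses. Our constants are large, so the bounds 9 and $4k+1$ remain better when both hypotheses hold.

The proof has three steps.

1. We use $y$ to define pairwise conflicts, called *threats*. They also account for overloads caused by one large task together with many small ones.
2. We split the tasks recursively. Each level reduces the LP mass to roughly its square root and sets aside two groups with few conflicts.
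3. We activate groups at random, sample their tasks, and delete conflicts.

The analysis is tight in $k$ and $n$ simultaneously.

▶ **Theorem 4.** *There is an absolute constant $c>0$ such that, for every $k\ge2$, there are instances of $k$-TREEPACKING with arbitrarily large $n$ on which Chain-LP has gap at least $c\,k\log\log n$.*

Theorem 3 cannot be obtained by adding polynomially many weight-independent constraints to Nat-LP.

▶ **Theorem 5.** *For every $h\ge2$ there is a capacitated tree with $n=2^{\Theta(h^2)}$ path tasks, all sharing an endpoint, with the following property. If a polyhedron in $\mathbb R^n$ is defined by at most $2^{2^h}$ inequalities and contains the indicator vectors of all feasible sets, then its integrality gap is at least $h/6$ for some nonnegative weights.*

Here $h=\Theta(\sqrt{\log n})$, and $2^{2^h}$ grows faster than every polynomial in $n$. Chain-LP has constant gap on these same instances.

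Finally, [9] shows that two rounds of the Lovász–Schrijver operator $\mathrm{LS}_+$ [13] match the bounds for Compact-LP. We obtain a stronger bound from one round.

▶ **Theorem 6.** *Let $\mathcal P$ be the feasible region of Nat-LP for $k$-TREEPACKING. The gap bounds of Theorem 3 also hold for $\max\{w^Tx:x\in\mathrm{LS}_+(\mathcal P)\}$.*

Theorems 3, 4, and 5 are proved in Sections 2, 3, and 4, respectively. Theorem 6 is proved in Appendix A.

## 2 Rounding Chain-LP

**Proof of Lemma 2.** Set $y_{ij}=x_ix_j$. Then (1) and (2) follow from feasibility. Give each $z_{iQ}$ the least nonnegative value allowed by (3). This is 0 for an unselected task, and $\max\{0,32-t\}$ for a selected task with $t$ selected successors in the chain. The sum in (4) is at most $32+31+\dots+1=528$. ◀

Fix a solution of Chain-LP. The *mass* of a set $A$ of tasks is $x(A)=\sum_{i\in A}x_i$. Define the set of *exposed* tasks of a path by
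$$\mathrm{ex}(Q)=\Big\{i\in\mathrm{ch}(Q):\sum_{j\succ_Q i}y_{ij}\le16x_i\Big\}.$$
An exposed task has $z_{iQ}\ge16x_i$, so (4) gives
$$x(\mathrm{ex}(Q))\le33\quad\text{for every path }Q.\tag{5}$$
The rest of this section uses only (1), (2), (5), $0\le x\le1$, and $y\ge0$.

▶ **Observation 7.** *Suppose $e\in Q$ is tight for $i\in\mathrm{ch}(Q)$, and $l\succ_Q i$. Then $l$ spans $e$ and belongs to the chain of the suffix of $Q$ that starts with $e$.*

Indeed, $l$ spans the first edge of $Q$ and has a tight edge at or after $e$.

### 2.1 Threats

Let $K=8k^2$. A set $F$ of tasks is *regular* if the following hold for every edge $e$.

- **(R1)** For every $s\ge c_e/\sqrt k$, the tasks of $F$ that span $e$ and have demand at most $s/16$ have total demand at most $s$.
- **(R2)** The tasks of $F$ that span $e$ and have demand at most $c_e/K$ have total demand at most $c_e/k$.

▶ **Definition 8.** Let $e$ be tight for $i$, and let $j\ne i$ span $e$. Task $j$ is *shielded* from $(i,e)$ if $T_j$ contains a path $Q$ with first edge $e$ such that all capacities on $Q$ are at least $Kd_j$ and
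$$\sum_{l\in\mathrm{ch}(Q)\setminus\{i\}}y_{il}>16x_i.$$
Task $i$ *threatens* $j$ at $e$ if

- (a) $c_e-d_i<16d_j$, or
- (b) $c_e-d_i<c_e/\sqrt k$ and $j$ is not shielded from $(i,e)$.

Two tasks *clash* if one threatens the other at some edge.

▶ **Lemma 9.** *Let $F$ be regular, with $x_i>0$ for all $i\in F$. If no two tasks of $F$ clash, then $F$ is feasible.*

**Proof.** Fix an edge $e$. If it is tight for no task of $F$, apply (R1) with $s=c_e$. Otherwise let it be tight for $i\in F$, put $s=c_e-d_i$, and let $J$ be the set of other tasks of $F$ that span $e$. We must show that $J$ has total demand at most $s$.

If $s\ge c_e/\sqrt k$, this follows from (R1), because there is no threat of type (a). So assume $s<c_e/\sqrt k$. Then every $j\in J$ is shielded from $(i,e)$ by some path $Q_j$.

Consider any task $l\ne i$ that spans $e$. Let $G_l$ consist of those edges that are the first tight edge for $l$ on some path starting with $e$. If $e$ is tight for $l$, then $G_l=\{e\}$. Otherwise the edges of $G_l$ separate pairwise disjoint parts of $T_l$ from $e$, and each part contains a leaf of $T_l$. In both cases $|G_l|\le k$.

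If $l\in\mathrm{ch}(Q_j)$, then $Q_j$ contains some $g\in G_l$, and $d_j\le c_g/K$. By (R2),
$$\sum_{j\in J:\ l\in\mathrm{ch}(Q_j)}d_j\le\sum_{g\in G_l}\frac{c_g}{k}\le16d_l.$$
Exchanging the order of summation and using (2), we get
$$16x_i\sum_{j\in J}d_j\le\sum_{j\in J}d_j\sum_{l\in\mathrm{ch}(Q_j)\setminus\{i\}}y_{il}\le16\sum_{l\ne i:\,e\in\mathrm{span}(l)}d_ly_{il}\le16sx_i.$$
Dividing by $16x_i$ finishes the proof. ◀

For a path $Q$ and a vertex $v$ on it, let $\Theta(Q,v)$ be the set of tasks that contain $v$ and threaten, at an edge of $Q$, some task containing all of $Q$. Put $\gamma=2\cdot10^5$.

▶ **Lemma 10.** *For all $Q$ and $v$, we have $x(\Theta(Q,v))\le\gamma$.*

**Proof.** Cut $Q$ at $v$ and direct both parts away from $v$. It then suffices to prove the bound $\gamma/2$ when $v$ is the first vertex of $Q$. In that case $\Theta(Q,v)\subseteq\mathrm{ch}(Q)$.

For $\lambda>0$, let $L(\lambda)$ consist of the tasks $i\in\mathrm{ch}(Q)$ that have $d_i\ge\lambda/16$ and a tight edge $e\in Q$ with $c_e-d_i\le16\lambda$. We first show
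$$x(L(\lambda))\le4096+33.\tag{6}$$

Consider the members with $d_i<16\lambda$. They all span the first edge $g$ of $Q$ that is tight for one of them. Since $c_g<256\lambda$, constraint (1) bounds their mass by 4096.

Now consider a member with $d_i\ge16\lambda$, together with its edge $e$. Let $Q'$ be the longest prefix of $Q$ whose capacities are all at least $16\lambda$. Task $i$ is feasible alone and spans $Q$ up to $e$, so $e\in Q'$. Every $l\succ_{Q'}i$ has $d_l>\lambda$ and, by Observation 7, spans $e$. Hence (2) gives $\lambda\sum_{l\succ_{Q'}i}y_{il}\le16\lambda x_i$. Thus $i\in\mathrm{ex}(Q')$, and (5) completes the proof of (6).

Let $b$ be the least capacity on $Q$, and let $Q^*$ be the longest prefix of $Q$ whose capacities are all at least $Kb$. Suppose $i\in\Theta(Q,v)$ threatens $j$ at $e\in Q$, where $T_j\supseteq Q$. Then $d_j\le b$ and $d_i>b/16$. There are three cases.

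1. *The threat has type (a).* Then $i\in L(b)$.
2. *The threat has type (b) and $e\in Q^*$.* The suffix of $Q^*$ starting with $e$ lies in $T_j$ and has capacities at least $Kd_j$, but does not shield $j$. By Observation 7, $i\in\mathrm{ex}(Q^*)$.
3. *The threat has type (b) and $e\notin Q^*$.* Then $i$ spans the first edge after $Q^*$, so $d_i<Kb$. Put $\lambda_t=k^{t/2}b/16$. Since $\lambda_{18}\ge Kb$, we have $\lambda_t\le d_i<\lambda_{t+1}$ for some $t\in\{0,\dots,17\}$. It follows that $c_e-d_i<16d_i/\sqrt k<16\lambda_t$, so $i\in L(\lambda_t)$.

The total mass is at most $33+19\cdot4129<\gamma/2$. ◀

### 2.2 Splitting a Set of Tasks

A set of tasks is *sparse* if each clashing pair in it can be *charged* to one of its two tasks so that, for every $j$, the partners in the pairs charged to $j$ have mass at most $8k\gamma$. Every set of mass at most $16\gamma$ is sparse.

▶ **Definition 11.** A *split* of a set $A$ is a partition into possibly empty sets $B,D,U,A_1,\dots,A_t$ such that:

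- **(S1)** each of $B$ and $D$ is sparse;
- **(S2)** tasks from different sets $A_r$ do not clash;
- **(S3)** for each $j\in A_1\cup\dots\cup A_t$, the tasks of $U$ that clash with $j$ have mass at most $25k\gamma$.

▶ **Lemma 12.** *Given $A$ and a nonempty vertex set $X_0$, one can find in polynomial time a split of $A$ such that $x(U)\le8\gamma|X_0|$ and the tasks of each $A_r$ lie inside one component of $T-X_0$.*

**Proof.** Call a vertex set $X$ *closed* if it includes every vertex of degree at least 3 in the minimal subtree containing $X$. That subtree then decomposes into $|X|-1$ *segments*, which are paths with both ends in $X$ and no interior vertex in $X$. (A similar decomposition into paths is used in [9].) Each component $C$ of $T-X$ has one or two neighbours in $X$. If it has two, the segment joining them is its *spine*.

*Choosing $X$ and $U$.* Start with the closure $X$ of $X_0$, which has size $\xi\le2|X_0|$. For every segment $\sigma$, with ends $u$ and $u'$, put $A\cap(\Theta(\sigma,u)\cup\Theta(\sigma,u'))$ into $U$. For a component $C$ of $T-X$, define
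$$\ell(C)=\sum_{i\in U}x_i\cdot(\text{number of leaves of }T_i\text{ in }C).$$

Let $\Lambda=12k\gamma$. While some component has $\ell(C)>2\Lambda$, do the following. Choose a weighted centroid $v\in C$, so that each component of $C-v$ carries at most half of $\ell(C)$. Add $v$ to $X$ and close $X$ again. This adds at most one further vertex and creates at most three new segments. Enlarge $U$ as above for each new segment.

To bound the number of iterations, consider
$$\Phi=\sum_C\max\{0,\ell(C)-\Lambda\}.$$
Initially $\Phi\le k\,x(U)\le2k\gamma\xi$. Before $U$ is enlarged, cutting up $C$ lowers $\Phi$ by at least $\Lambda$. This is clear if at least two of the resulting parts carry more than $\Lambda$. If exactly one does, the decrease is at least $\ell(C)/2$. If none does, it is $\ell(C)-\Lambda$.

Enlarging $U$ adds mass at most $6\gamma$, so it raises $\Phi$ by at most $6k\gamma$. Each iteration therefore lowers $\Phi$ by at least $6k\gamma$, and there are at most $\xi/3$ iterations. At the end,
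$$x(U)\le4\gamma\xi\le8\gamma|X_0|,\qquad \ell(C)\le24k\gamma\ \text{ for all }C.$$

*The other parts.* Let $B$ consist of the tasks of $A\setminus U$ that contain a vertex of $X$. Every remaining task lies inside a component $C$. Put it in $D$ if $C$ has a spine $\sigma$ and the task threatens, at an edge of $\sigma$, some task containing $\sigma$. Otherwise put it in a set $A_C$. The sets $A_C$ are the sets $A_r$ of the split. They satisfy (S2) because clashing tasks share an edge.

*$B$ is sparse.* Charge each clash to a threatened task of the pair, and fix $j\in B$. For every component $C$ that $T_j$ meets, choose a neighbour $u_C$ of $C$ that lies in $T_j$. For a leaf $a\in C$ of $T_j$, let $Q_a$ be the path from $u_C$ to $a$. There are at most $k$ such paths in total.

Suppose $i\in B$ threatens $j$ at $e$. Then $e$ does not lie on a segment contained in $T_j$. Otherwise $T_i$, which meets $X$, would contain an end of that segment, and $i$ would be in $U$. Every other edge of $T_j$ lies on one of the paths $Q_a$, so $e\in Q_a$ for a leaf $a$ in some component $C$.

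The subtree $T_i$ contains a neighbour of $C$. If it contains $u_C$, then $i\in\Theta(Q_a,u_C)$. If it contains the other neighbour, then $i\in\Theta(Q_a,v)$, where $v$ is the vertex of $Q_a$ nearest to that neighbour. By Lemma 10, the tasks of $B$ that threaten $j$ have mass at most $2k\gamma$.

*$D$ is sparse.* Two clashing tasks of $D$ lie in the same component, and both meet its spine $\sigma$. By the Helly property for subtrees, they share a vertex of $\sigma$. Hence one of them, say $i$, contains the first vertex $v_j$ of $\sigma$ that belongs to the other, $j$. Charge the pair to $j$. All partners charged to $j$ lie in $\Theta(\sigma,v_j)$, which has mass at most $\gamma$.

*Property (S3).* Let $j\in A_C$. The tasks of $U$ with a leaf in $C$ have mass at most $24k\gamma$. Suppose $i\in U$ has no leaf in $C$ and clashes with $j$ at $e$. Then $C$ has a spine $\sigma$, and the edges of $T_i$ incident to $C$ are exactly those of $\sigma$. In particular, $e\in\sigma$.

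Since $j\notin D$, it is $i$ that threatens $j$, so $e$ is tight for $i$. A fixed minimum-capacity edge of $\sigma$ is then also tight for $i$. By (1) on that edge, all such tasks have mass at most 16. Finally, $24k\gamma+16\le25k\gamma$. ◀

▶ **Corollary 13.** *If $x(A)=N>M>0$, then $A$ has a split with $x(U)\le8\gamma N/M$ and $x(A_r)\le M$ for all $r$.*

**Proof.** Root $T$ and place the mass of each task of $A$ on one of its vertices. Repeatedly take a deepest vertex whose remaining subtree has mass more than $M$, add it to $X_0$, and delete that subtree. Then $1\le|X_0|\le N/M$, and each component of $T-X_0$ has mass at most $M$. Apply Lemma 12. ◀

A *hierarchy* for $A$ is a rooted tree of task sets with root $A$, of the following form. Each leaf is a sparse set, and this set is called a *cell*. Each internal node has a split. The parts $B$ and $D$ of the split are cells, and the nonempty sets among $U,A_1,\dots,A_t$ are the children of the node. The cells partition $A$.

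▶ **Lemma 14.** *If $x(A)\le8\gamma\rho$, then $A$ has a hierarchy of height $O(\log\log(4+\rho))$.*

**Proof.** A set of mass at most $16\gamma$ becomes a leaf. For a set of mass $N>16\gamma$, apply Corollary 13 with $M=\sqrt{8\gamma N}$. Every child has mass at most $M$. Thus the quantity $N/(8\gamma)$ drops to at most its square root at each level, until it is at most 2. ◀

### 2.3 Obtaining a Regular Set

This step adapts two standard ideas: grouping demands by powers of two [12], and resolving contention on a tree from the root downwards [7].

Root $T$, and let $\mathrm{top}(i)$ be the highest vertex of $T_i$. The *class* of $i$ is $\lfloor\log_2d_i\rfloor$. For $e\in\mathrm{span}(i)$, let $J(i,e)$ be the set of other tasks in the class of $i$ that contain both $\mathrm{top}(i)$ and $e$.

Task $i$ is *crowded* by a set $R$ if, for some $e\in\mathrm{span}(i)$ and some $(r_0,\alpha)\in\{(2,\sqrt k),(k,k)\}$, the number $r=|R\cap J(i,e)|$ satisfies
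$$r\ge r_0\qquad\text{and}\qquad x(J(i,e))\le8\alpha r.$$

▶ **Lemma 15.** *Let $R$ contain each task $j$ independently with probability at most $px_j$, where $p\le1/(2400k)$. Then each task is crowded with probability at most $1/4$, independently of its own membership in $R$. Every subset $F\subseteq R$ without crowded tasks is regular.*

**Proof.** The subtree $T_i$ is a union of at most $k$ downward paths from $\mathrm{top}(i)$. Along one such path the sets $J(i,e)$ are nested. Fix the path, $\alpha$, and $r$, and let $J$ be the largest of these sets with mass at most $8\alpha r$, if there is one. Crowding with these parameters implies $|R\cap J|\ge r$. This has probability at most $(8\alpha rp)^r/r!\le(24\alpha p)^r$. So $i$ is crowded with probability at most
$$k\Big(\sum_{r\ge2}(100\sqrt k)^{-r}+\sum_{r\ge k}100^{-r}\Big)<\frac14.$$
The event does not depend on whether $i\in R$.

For regularity, fix $e$ and one of the two pairs $(r_0,\alpha)$. Let $\mu_h$ be the mass of all class-$h$ tasks that span $e$. By (1), $\sum_h2^h\mu_h\le c_e$.

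Among the class-$h$ tasks of $F$ that span $e$, choose $i$ with the deepest top. All the others belong to $J(i,e)$. As $i$ is not crowded, there are at most $r_0+\mu_h/(8\alpha)$ such tasks, counting $i$. Hence the tasks of $F$ on $e$ with demand at most $\delta$ have total demand at most
$$\sum_{h:\,2^h\le\delta}2^{h+1}\Big(r_0+\frac{\mu_h}{8\alpha}\Big)\le4r_0\delta+\frac{c_e}{4\alpha}.$$
The first pair with $\delta=s/16$ gives (R1). The second pair with $\delta=c_e/K$ gives (R2). ◀

### 2.4 The Rounding Algorithm

Take a hierarchy of height at most $H$, where $H\ge1$. Set $q=1/(4H)$ and $p=1/(60k\gamma)$.

Clashes inside a cell are charged as in the definition of a sparse set. At each split, a clash between a task of $U$ and a task of some $A_r$ is charged to the latter.

> **Algorithm 1** Rounding along a hierarchy.
>
> 1. Visit the root. At a visited leaf, activate its cell with probability $q$. At a visited internal node, do exactly one of the following: activate $B$ (probability $q$), activate $D$ (probability $q$), or visit all children using independent randomness (probability $1-2q$).
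> 2. Put each task $j$ of an active cell into $R$ independently with probability $px_j$.
> 3. Return the set $F$ of tasks $j\in R$ that are not crowded by $R$ and are not charged for a clash with a task of $R$.

▶ **Lemma 16.** *The set $F$ is feasible, and $\Pr[j\in F]\ge x_j/(960\gamma kH)$ for every task $j$ in the hierarchy.*

**Proof.** Two distinct active cells descend from different children of some node. By (S2), a clash between them involves the child $U$ of that node, so it has been charged. Hence $F$ contains no clashing pair. By Lemmas 15 and 9, $F$ is feasible.

Task $j$ is active with probability at least $q(1-2q)^H\ge q/2$. Condition on $j\in R$. The partners charged to $j$ within its own cell have mass at most $8k\gamma$.

There are at most $H$ splits that place $j$ in a set $A_r$. By (S3), each contributes partners of mass at most $25k\gamma$ from its child $U$. The random choices within that child are independent of the conditioning, and they activate any given task with probability at most $q$. So the expected number of partners in $R$ that are charged to $j$ is at most
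$$p\,(8k\gamma+25k\gamma Hq)\le\frac14.$$
By Lemma 15, applied after fixing the active cells, $j$ is crowded with probability at most $1/4$. Therefore $\Pr[j\in F]\ge\frac q2\cdot px_j\cdot\frac12$, which is the stated bound. ◀

### 2.5 Combining the Pieces

**Proof of Theorem 3.** Let $A$ be the set of tasks with positive weight. By Lemma 16, it suffices to find a hierarchy of height $O(\log\log(4+\min\{\tau,W\}))$ whose tasks carry at least half of $w^Tx$.

For the bound in $\tau$, let $X_0$ be a minimum vertex set meeting all tasks. The usual bottom-up greedy algorithm finds one. Lemma 12 gives a split in which all $A_r$ are empty and $x(U)\le8\gamma\tau$. Apply Lemma 14 to $U$.

For the bound in $W$, scale the positive weights to lie in $[1,W]$, and put $N=x(A)$ and $M=16\gamma W$. If $N\le M$, apply Lemma 14 to $A$. Otherwise Corollary 13 gives a split with $x(U)\le N/(2W)$, and so
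$$\sum_{i\in U}w_ix_i\le N/2\le w^Tx/2.$$
Discard $U$, and apply Lemma 14 with $\rho=2W$ to each $A_r$.

Threats can be computed by enumerating paths. The nodes on each level of a hierarchy are disjoint sets of tasks, so the whole construction takes polynomial time. ◀

## 3 Lower Bound for Chain-LP

We prove Theorem 4. For $k=2$, the construction is a realization by tasks of a variant of Burling's triangle-free graphs [3, 15], with weights in the manner of Walczak [16]. Larger $k$ requires groups of tasks and a nonlinear invariant. Put $\kappa=\lfloor k/2\rfloor$.

We define instances $I_1,I_2,\dots$ on rooted trees. Each task has a designated *own edge*. Some leaves of the tree are *tips*, and there is a probability distribution $\pi$ on the tips. The instance $I_1$ has one edge, one tip, and one task, which has weight 1 and generation 1.

Suppose $I_r$ has $\ell=\ell_r$ tips. Fix a list of $\ell^3$ $\kappa$-tuples of tips such that, for every set $Z$ of tips, the fraction of tuples contained in $Z$ is at most $\pi(Z)^\kappa+1/\ell$. Such a list exists: by Hoeffding's inequality, independent samples from $\pi^\kappa$ fail with probability at most $2^\ell\exp(-2\ell)<1$.

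To form $I_{r+1}$, take an *outer* copy of $I_r$ and halve its weights. At each of its tips $a$, do the following.

- Attach an *inner* copy of $I_r$ rooted at $a$. Multiply its weights and tip probabilities by $\pi(a)/2$.
- For each listed tuple, create a *group* of $\kappa$ tasks of generation $r+1$, each of weight $\pi(a)/(2\ell^3)$. They all span the paths from $a$ to the tuple's tips in this inner copy.
- Extend each new task by a new pendant edge at $a$, which is its own edge. The far end is a tip of probability $\pi(a)/(2\kappa\ell^3)$.
- For each two tasks of a group, add a new pendant edge at $a$ that both span. Call it a *shared edge*. Its far end is not a tip.

The outer tips cease to be tips. Each task has at most $2\kappa\le k$ leaves, and the total weight of $I_r$ is $1+(r-1)\kappa/2$.

If the final instance has $n$ tasks, give the tasks of generation $g$ demand $(16n)^{-g}$. The capacity of an edge is the demand of the task or tasks it was created for. Thus the tight edges of a task are exactly its own edge and its shared edges.

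▶ **Lemma 17.** *The values $x_i=1/2$, $y_{ij}=0$, and $z_{iQ}=16$ are feasible for Chain-LP.*

**Proof.** A shared edge is spanned by only two tasks. An own edge is spanned by its owner and by tasks of later generations, whose total demand is at most $1/16$ of its capacity. This gives (1). Constraints (2) and (3) are immediate.

For (4), it is enough to show $|\mathrm{ch}(Q)|\le6$. Shared edges remain pendant, so $Q$ contains at most two of them, and they account for at most four members of the chain.

If two members have their own edges on $Q$, then the one whose own edge comes later spans the own edge of the other. No task spans an edge that is a proper ancestor or descendant of its own edge. But among any three edges of a path, one is an ancestor of another. Hence at most two members have their own edges on $Q$. ◀

▶ **Lemma 18.** *Every feasible set in $I_r$ has weight at most 3.*

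**Proof.** Call a tip *free* for $S$ if its path to the root contains no own edge of a task in $S$. Let $\theta(S)$ be the probability of the free tips. Put $\delta_1=0$ and $\delta_{r+1}=\delta_r+1/(2\ell_r)$. The number of tips at least doubles in each step, so $\delta_r\le1$. We prove by induction that every feasible $S$ in $I_r$ satisfies
$$w(S)\le2\big(1-\theta(S)^\kappa\big)+\delta_r.\tag{7}$$

This is clear for $r=1$. Let $S$ be feasible in $I_{r+1}$. Let $\theta$ be the free probability in the outer copy, and let $\theta_a$ be that in the inner copy at $a$, where each copy is viewed as an instance $I_r$. Let $u_a$ be the fraction of the new tasks at $a$ that lie in $S$.

The set $S$ has at most one task from each group, and it has none unless all tips of the group's tuple are free in the inner copy. Hence $\kappa u_a\le\theta_a^\kappa+1/\ell_r$. It follows that
$$g_a:=\max\{0,\ \theta_a^\kappa-\kappa u_a/2\}\le\theta_a^\kappa-\kappa u_a/2+1/(2\ell_r).$$
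The induction hypothesis now gives
$$w(S)\le(1-\theta^\kappa)+\sum_a\pi(a)\Big(1-\theta_a^\kappa+\frac{\kappa u_a}2\Big)+\delta_r\le2+\delta_{r+1}-\theta^\kappa-\sum_a\pi(a)g_a.\tag{8}$$

Put $\zeta_a=(\theta_a+1-u_a)/2$. Then $\theta(S)=\sum_{a\text{ free}}\pi(a)\zeta_a$, where the sum is over the free tips of the outer copy.

We claim that $2\zeta_a^\kappa\le1+g_a$. This is trivial if $\zeta_a^\kappa\le1/2$. Otherwise $\zeta_a^{\kappa-1}>1/2$, and convexity gives
$$\zeta_a^\kappa+\frac{\kappa u_a}4\le\Big(\zeta_a+\frac{u_a}2\Big)^\kappa=\Big(\frac{1+\theta_a}2\Big)^\kappa\le\frac{1+\theta_a^\kappa}2,$$
which proves the claim. By Jensen's inequality,
$$2\theta(S)^\kappa\le\theta^{\kappa-1}\sum_{a\text{ free}}\pi(a)\cdot2\zeta_a^\kappa\le\theta^\kappa+\sum_a\pi(a)g_a.$$
Substituting this into (8) yields (7). ◀

By Lemmas 17 and 18, the gap on $I_r$ is at least $(r-1)\kappa/12$. If $I_r$ has $n_r$ tasks, then $\ell_r\le n_r$ and
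$$n_{r+1}=n_r(1+\ell_r)+\kappa\ell_r^4\le3\kappa n_r^4.$$
Hence $n_r\le(3\kappa)^{4^{r-1}}$, and $\log_2\log_2n_r\le3r$ once $r$ is large in terms of $k$. This proves Theorem 4.

## 4 Lower Bound in the Original Variables

We prove Theorem 5. The idea is to overlay many copies of a variant of the gap instance of [9], so that one valid inequality can cut off only a few of their fractional points. Faenza and Sanità [8] proved a separation of the same kind, between original and extended spaces, for $(1+\varepsilon)$-approximate formulations of Knapsack.

Let $\mathbb F$ be the field with $b=2^{5h}$ elements. The vertices of the tree are the words of length at most $h$ over the alphabet $\mathbb F^2$. The root is the empty word, and the parent of a word is obtained by deleting its last letter.

Each nonempty word $v$ is also a task, running from $v$ to the root, with demand $d_v=(4b)^{-|v|}$. The parent edge of $v$ has capacity $(1+4^{-h})d_v$. The number of tasks is between $2^{10h^2}$ and $2^{10h^2+1}$.

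For a polynomial $f$ over $\mathbb F$ of degree less than $2^h$, let $V_f$ be the set of nonempty words all of whose letters have the form $(t,f(t))$. Define $w^f_v=b^{-|v|}$ for $v\in V_f$, and $w^f_v=0$ otherwise. These weights sum to $h$.

▶ **Lemma 19.** *Every feasible set $S$ has $w^f(S)\le2$.*

**Proof.** We may assume $S\subseteq V_f$. The words of $S$ with no proper prefix in $S$ form an antichain in a $b$-ary tree, so their total weight is at most 1.

Let $v$ be such a word. The tasks of $S$ strictly below $v$ have total demand at most $4^{-h}d_v$, and each has weight at most $4^h$ times its demand. Their total weight is therefore at most $d_v\le w^f_v$. ◀

Let $x^f$ equal $1/3$ on $V_f$ and 0 elsewhere.

▶ **Lemma 20.** *An inequality $a^Tx\le\beta$ that holds for all feasible sets is violated by fewer than $h$ of the points $x^f$.*

**Proof.** Subsets of feasible sets are feasible, so raising negative coefficients to zero preserves validity. It also preserves violations. We may thus assume $a\ge0$.

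Take distinct polynomials $f_1,\dots,f_h$. Let $Z$ be the set of words lying in at least two of the sets $V_{f_s}$. It is closed under taking nonempty prefixes.

Two of the polynomials agree at fewer than $2^h$ points, so the words of $Z$ use at most $h^22^h\le8^h$ letters. The load of $Z$ on the parent edge of any $v$ is therefore at most
$$d_v\sum_{t\ge0}\Big(\frac{8^h}{4b}\Big)^t\le(1+4^{-h})d_v.$$
So $Z$ is feasible, and $a(Z)\le\beta$.

For $1\le j\le h$, let $P_{s,j}$ consist of the words $v\in V_{f_s}\setminus Z$ whose longest prefix in $Z$ has length $|v|-j$. If $v$ has no prefix in $Z$, this length is taken to be 0. We claim that, for fixed $j$, any union of at most $2^j$ of the sets $P_{s,j}$ is feasible. Consider the parent edge of a word $u$.

- If $u\in Z$, the tasks of the union that use this edge are at least $j$ levels below $u$. Their load is at most $2^j\sum_{t\ge j}4^{-t}d_u\le d_u$.
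- If $u\notin Z$, those tasks all belong to one set $V_{f_s}$. They also have the same longest prefix in $Z$, so they have a common length $|u|+t$. Their load is at most $4^{-t}d_u\le d_u$.

Thus the sets $P_{s,j}$ can be grouped into $\sum_{j=1}^h\lceil h/2^j\rceil\le2h$ feasible sets, and
$$\sum_{s=1}^ha(V_{f_s})\le h\,a(Z)+2h\beta\le3h\beta.$$
At least one of the $h$ points $x^{f_s}$ therefore satisfies the inequality. ◀

There are $b^{2^h}>h\cdot2^{2^h}$ polynomials. By Lemma 20, a relaxation with at most $2^{2^h}$ inequalities contains some $x^f$. Under the weights $w^f$ this point has value $h/3$, while the optimum is at most 2 by Lemma 19. Theorem 5 follows.

## 5 Conclusion

Variables for pairs of tasks give a polynomial-size relaxation of $k$-TREEPACKING whose worst-case gap is $\Theta(k\log\log n)$ for $n$ large in terms of $k$. The gap is $O(k)$ whenever $\tau$ or $W$ is bounded. Weight-independent relaxations of polynomial size in the original variables cannot match these bounds, even for $k=2$.

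Theorem 4 concerns Chain-LP only. We have not shown that its instances survive a round of $\mathrm{LS}_+$, so the exact gap of the semidefinite relaxation is not determined here. It would also be useful to bring the constant for weighted intersecting instances closer to the value 9 known for unit weights.

## References

1. A. Adamaszek, P. Chalermsook, A. Ene, and A. Wiese. Submodular unsplittable flow on trees. *Mathematical Programming* 172, 2018.
2. A. Anagnostopoulos, F. Grandoni, S. Leonardi, and A. Wiese. Constant integrality gap LP formulations of unsplittable flow on a path. IPCO, 2013.
3. J. P. Burling. *On coloring problems of families of polytopes.* PhD thesis, University of Colorado, 1965.
4. A. Chakrabarti, C. Chekuri, A. Gupta, and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica* 47, 2007.
5. C. Chekuri, A. Ene, and N. Korula. Unsplittable flow in paths and trees and column-restricted packing integer programs. APPROX, 2009.
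6. C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms* 3, 2007.
7. C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* 43, 2014.
8. Y. Faenza and L. Sanità. On the existence of compact ε-approximated formulations for knapsack in the original space. arXiv:1503.04717, 2015.
9. Z. Friggstad and Z. Gao. On linear programming relaxations for unsplittable flow in trees. APPROX/RANDOM, pages 265–283, 2015.
10. E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity* 15, 2006.
11. A. Jozefiak, F. B. Shepherd, and N. Weninger. A knapsack intersection hierarchy applied to all-or-nothing flow in trees. arXiv:2201.02914, 2022.
12. S. G. Kolliopoulos and C. Stein. Approximating disjoint-path problems using packing integer programs. *Mathematical Programming* 99, 2004.
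13. L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization* 1, 1991.
14. M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming* 45, 1989.
15. A. Pawlik, J. Kozik, T. Krawczyk, M. Lasoń, P. Micek, W. T. Trotter, and B. Walczak. Triangle-free intersection graphs of line segments with large chromatic number. *Journal of Combinatorial Theory, Series B* 105, 2014.
16. B. Walczak. Triangle-free geometric intersection graphs with no large independent sets. *Discrete & Computational Geometry* 53, 2015.

## A One Round of Lift-and-Project

The following argument extends the standard derivation of clique constraints from positive semidefiniteness, which is also used in [9].

**Proof of Theorem 6.** Let $x\in\mathrm{LS}_+(\mathcal P)\subseteq\mathcal P$. By the definition of the operator [13], there is a symmetric positive semidefinite matrix $Y$, indexed by $0,1,\dots,n$, with $Y_{00}=1$ and $Y_{0i}=Y_{ii}=x_i$, whose columns lie in the cone $\{(t,tv):t\ge0,\ v\in\mathcal P\}$.

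Put $y_{ij}=Y_{ij}\ge0$. The cone condition for column $i$ gives $\sum_{j:\,e\in\mathrm{span}(j)}d_jY_{ij}\le c_ex_i$. For $e\in\mathrm{span}(i)$, subtracting the term $d_ix_i$ yields (2).

Fix a path $Q$, and let $E=\mathrm{ex}(Q)$ and $\mu=x(E)$. Evaluate the quadratic form of $Y$ on the vector that is $-\mu$ at index 0, 1 on $E$, and 0 elsewhere. This gives
$$\mu^2\le\sum_{i,j\in E}Y_{ij}\le\mu+2\sum_{i\in E}\sum_{j\succ_Q i}y_{ij}\le33\mu,$$
so (5) holds. The pair $(x,y)$ thus has every property used in Section 2, and the proof of Theorem 3 applies to it. ◀
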